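# The cost of symmetrizing contractions of complex Wiener-Itô integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a unit kernel of bidegree $(p,q)$ with reverse complex conjugate $h$. We study the best exponent $\theta$ in the dimension-free estimate $\|f\otimes_{i,j}h\|\le C\|f\tilde\otimes_{i,j}h\|^{\theta}$. If $2i>p$ or $2j>q$, it depends only on $(a,b)=(p-i,q-j)$. We prove that it is then exactly $3/4$ for $(a,b)=(1,1)$, at least $(6(a+b))^{-2}$ for $\min(a,b)=1$, and $e^{-\Theta(a+b)}$ for $\min(a,b)\ge28$. The examples come from an elliptic quadric over a finite field. As an application, we determine which sets of symmetrized contractions $f\tilde\otimes_{i,j}h$ characterize asymptotic normality, and show that a suitable half of them gives the Berry-Esséen bound with no loss of rate. This answers a question of Chen, Chen and Liu.

*2020 Mathematics Subject Classification.* 60F05; 60G15; 60H05.

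*Keywords.* Berry-Esséen bound, complex Wiener-Itô integral, Fourth Moment Theorem, symmetrized contraction.

## 1. Introduction

Complex multiple integrals go back to Itô [12]. For real multiple integrals of a fixed order, Nualart and Peccati [16] proved that asymptotic normality can be read off from the fourth moment, or equivalently from the contractions of the kernel. Complex versions were obtained in [2, 6, 8]. For $F=I_{p,q}(f)$ and $\overline F=I_{q,p}(h)$, Chen, Chen and Liu [4] showed that only the contractions $f\otimes_{i,j}h$ are needed, and bounded the Wasserstein distance to the Gaussian law in terms of them. They have since identified the exact rate [5].

The chaos expansion of $|F|^2$ involves the symmetrized contractions $f\tilde\otimes_{i,j}h$, which are smaller. In the real case, the full list of symmetrized contractions characterizes asymptotic normality [14, Section 5.2]. Chen and Jiang [7] proved this in the complex case when the list also contains the $f\tilde\otimes_{i,j}f$. Whether the latter can be dropped is left open in [3] and at the end of [4, Section 3.1]. It is noted in [4] that a symmetrized form of inequality (2.2) below would be enough.

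In this paper, we measure how much is lost when one contraction is symmetrized. Put $(a,b)=(p-i,q-j)$, and suppose that $2i>p$ or $2j>q$. Theorem 3.1 shows that a power is lost whenever $ab\ge1$. For $(a,b)=(1,1)$ the optimal exponent is $3/4$, and the same example disproves the symmetrized form of (2.2). For large orders the loss depends on the bidegree. The exponent is at worst polynomially small in $a+b$ if $\min(a,b)=1$. If $\min(a,b)\ge28$, it lies between two exponentially small functions of $a+b$.

The question of [3, 4] nevertheless has a positive answer. By Theorem 4.1, a set of symmetrized contractions characterizes asymptotic normality exactly when it meets every pair $\{(i,j),(p-i,q-j)\}$. If the set is also closed under increasing the indices, it controls the fourth cumulant up to constants. Thus the criterion and the upper bound of [4] can be reduced to $\lceil(p+1)(q+1)/2\rceil-1$ symmetrized contractions, and to no fewer.

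Several tools are borrowed. The basic example combines the classical character sum of an elliptic quadric (see [1]) with the Fourier self-duality of squared Pauli expectations (see [11]). Splitting a polynomial into regular factors follows De and Servedio [9], and the greedy step is that of Frieze and Kannan [10]. The expansion in Lemma 4.3 is the one used in [15, 16].

Section 2 translates contractions into sums of squares. Section 3 states and proves the bounds on the exponent. Section 4 applies them to normal approximation.

## 2. Preliminaries

Let $\mathfrak H$ be an infinite-dimensional complex separable Hilbert space with a fixed orthonormal basis, and let $l=p+q\ge2$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on the degrees involved. We write $\wedge$ and $\vee$ for minimum and maximum.

A kernel $f\in\mathfrak H^{\odot p}\otimes\mathfrak H^{\odot q}$ is a square-summable array $f(s;t)$, with $s\in\mathbb N^p$ and $t\in\mathbb N^q$, which is symmetric in each group of indices. Its reverse complex conjugate is $h(t;s)=\overline{f(s;t)}$. Let
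$$\mathcal I=\{(i,j):0\le i\le p,\ 0\le j\le q,\ 0<i+j<l\}.$$
For $(i,j)\in\mathcal I$, we put $a=p-i$, $b=q-j$, $m=a+b$ and
$$(f\otimes_{i,j}h)(s,t';t,s')=\sum_{u\in\mathbb N^i,\,v\in\mathbb N^j}f(s,u;t,v)\,\overline{f(s',u;t',v)}.$$
Symmetrizing on each side of the semicolon gives $f\tilde\otimes_{i,j}h$. We have
$$\|f\tilde\otimes_{i,j}h\|\le\|f\otimes_{i,j}h\|=\|f\otimes_{p-i,q-j}h\|\le\|f\|^2.\tag{2.1}$$

For $F=I_{p,q}(f)$, let $\Delta(F)=\mathbb E|F|^4-2(\mathbb E|F|^2)^2-|\mathbb EF^2|^2$. Lemma 3.7, Proposition 3.9 and Theorem 3.1 of [4] give, respectively,
$$2\|f\otimes_{i,j}f\|^2\le\|f\otimes_{p-i,q-j}h\|^2+\|f\otimes_{p-j,q-i}h\|^2\qquad(i,j\le p\wedge q),\tag{2.2}$$
$$\Delta(F)\asymp\sum_{(i,j)\in\mathcal I}\|f\otimes_{i,j}h\|^2,\tag{2.3}$$
$$d_W(F,\mathcal N)\le C_\Sigma\sqrt{\Delta(F)}.\tag{2.4}$$
In (2.4), the covariance matrix $\Sigma$ of $(\operatorname{Re}F,\operatorname{Im}F)$ is nonsingular, $\mathcal N$ is centered Gaussian with covariance $\Sigma$, and $C_\Sigma$ depends on $p,q,\Sigma$. Moreover, suppose that the covariance matrices of $F_n=I_{p,q}(f_n)$ converge. Then $F_n$ converges in law to the corresponding Gaussian if and only if $\|f_n\otimes_{i,j}h_n\|\to0$ for all $(i,j)\in\mathcal I$ [4, Corollary 3.5].

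**Polynomials.** Polynomials have complex coefficients and finitely many real variables. They carry the inner product for which monomials are orthogonal and $\|x^\alpha\|^2=\alpha!$. Let $\mathcal P_m$ be the space of homogeneous polynomials of degree $m$. The norm of $P\in\mathcal P_m$ is $\sqrt{m!}$ times that of its symmetric coefficient tensor. Hence $\|PQ\|\le C\|P\|\|Q\|$. If $P$ and $Q$ have disjoint variables, then $\|PQ\|=\|P\|\|Q\|$.

Complex variables are introduced by $z_s=(x_s+\mathrm ix_{n+s})/\sqrt2$. The substitution $x\mapsto(z,\bar z)$ is unitary, so the monomials $z^\alpha\bar z^\beta$ are orthogonal with squared norm $\alpha!\beta!$. The adjoints of multiplication by $z_s$ and $\bar z_s$ are the Wirtinger derivatives $\partial_s$ and $\bar\partial_s$. Let $\mathcal P_{a,b}$ be the space of polynomials of bidegree $(a,b)$ in $(z,\bar z)$.

A *family* is a finite list $\mathbf g=(g_k)$ in some $\mathcal P_m$. With $M_{\mathbf g}=\sum_k\langle\cdot,g_k\rangle g_k$, define
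$$T(\mathbf g)=\operatorname{tr}M_{\mathbf g}=\sum_k\|g_k\|^2,\qquad G(\mathbf g)=\|M_{\mathbf g}\|_{HS}=\Big(\sum_{k,k'}|\langle g_k,g_{k'}\rangle|^2\Big)^{1/2},\qquad S(\mathbf g)=\sum_k|g_k|^2.$$
We call $T(\mathbf g)$ the trace of the family. The following facts will be used freely.

- We have $\|S(\mathbf g)\|\le CG(\mathbf g)\le CT(\mathbf g)$.
- The quantity $G$ is monotone and subadditive under concatenation of families.
- Replacing each $g_k$ by its real and imaginary parts preserves $T$ and $S$. It turns $M_{\mathbf g}$ into $(M_{\mathbf g}+M_{\bar{\mathbf g}})/2$, and so decreases $G$ by a factor of at most $2$.
- If two families have disjoint variables, their pairwise products form a family for which both $T$ and $S$ multiply.

To a finitely supported kernel $f$, attach $P_f=\sum f(s;t)z_{s_1}\cdots z_{s_p}\bar z_{t_1}\cdots\bar z_{t_q}$. Let $\mathbf d_{i,j}P$ be the family of all derivatives $\partial_{u_1}\cdots\partial_{u_i}\bar\partial_{v_1}\cdots\bar\partial_{v_j}P$. The members of $\mathbf d_{i,j}P_f$ are a fixed multiple of the polynomials attached to the slices $f(\cdot,u;\cdot,v)$. Therefore
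$$T(\mathbf d_{i,j}P_f)=c_1\|f\|^2,\qquad G(\mathbf d_{i,j}P_f)=c_2\|f\otimes_{i,j}h\|,\qquad\|S(\mathbf d_{i,j}P_f)\|=c_3\|f\tilde\otimes_{i,j}h\|,\tag{2.5}$$
where $c_1,c_2,c_3>0$ depend only on $p,q,i,j$.

To pass from families back to kernels, call $\omega=N^{-1/2}\sum_{\nu=1}^NY_\nu$ a *spread polynomial* of length $N$ if the $Y_\nu$ are nonconstant monic monomials of one bidegree and no variable occurs twice in them, whether conjugated or not. A derivative of $\omega$ is *proper* if its order is strictly between $0$ and $\deg\omega$.

**Lemma 2.1.** *Let $(i,j)\in\mathcal I$ and let $\mathbf g$ be a family in $\mathcal P_{a,b}$. Put $P_N=\sum_k\omega_kg_k$, where the $\omega_k$ are spread polynomials of length $N$ and bidegree $(i,j)$ in disjoint sets of new variables. Then $\|P_N\|^2=T(\mathbf g)$, and the following hold.*

(i) *For any $(i',j')$, the members of $\mathbf d_{i',j'}P_N$ in which some $\omega_k$ undergoes a proper derivative form a family with $G\le CT(\mathbf g)N^{-1/2}$.*

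(ii) *If $i>a$ or $j>b$, then, as $N\to\infty$,*
$$G(\mathbf d_{i,j}P_N)\to i!j!\,G(\mathbf g),\qquad\|S(\mathbf d_{i,j}P_N)\|\to i!j!\,\|S(\mathbf g)\|.$$

*Proof.* The $\omega_k$ are orthonormal, which gives the norm. A nonzero proper derivative of $\omega_k$ is a multiple of a nonconstant divisor of one of its monomials. Sorting by the index $\nu$ of that monomial splits the family in (i) into $N$ mutually orthogonal subfamilies. Each has trace at most $CT(\mathbf g)/N$, and (i) follows.

In (ii), the derivatives taken entirely in the variables of $\mathbf g$ vanish. Those taken entirely in the new variables give each $N^{-1/2}g_k$ exactly $i!j!N$ times. All others are covered by (i). ∎

## 3. Comparison of a contraction with its symmetrization

### 3.1. Main results

For $(i,j)\in\mathcal I$, let $\theta_{p,q}(i,j)$ be the supremum of the $\theta\in[0,1]$ for which there is a constant $C$ such that
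$$\|f\otimes_{i,j}h\|\le C\|f\|^{2-2\theta}\|f\tilde\otimes_{i,j}h\|^{\theta}\qquad\text{for all }f\in\mathfrak H^{\odot p}\otimes\mathfrak H^{\odot q}.\tag{3.1}$$
Define $\theta(a,b)$ in the same way from the inequality
$$G(\mathbf g)\le C\,T(\mathbf g)^{1-\theta}\|S(\mathbf g)\|^{\theta}\tag{3.2}$$
for all families in $\mathcal P_{a,b}$, in any number of variables. Conjugation shows that $\theta(a,b)=\theta(b,a)$.

**Theorem 3.1.** *Let $(i,j)\in\mathcal I$, $(a,b)=(p-i,q-j)$ and $m=a+b$. Then $\theta_{p,q}(i,j)\ge\theta(a,b)$, with equality if $2i>p$ or $2j>q$. Moreover:*

(i) *If $a\wedge b=0$, then $\theta(a,b)=1$.*

(ii) *$\theta(1,1)=3/4$, and this exponent is attained.*

(iii) *If $a\wedge b=1$, then $(6m)^{-2}\le\theta(a,b)\le3/4$.*

(iv) *In all cases, $3^{-m}\le\theta(a,b)\le(3/4)^{\lceil(a\wedge b)/2\rceil}$.*

(v) *If $a\wedge b\ge28$, then $\theta(a,b)\le(4/5)^{\lfloor(a\vee b)/4\rfloor}$.*

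**Remark 3.2.** (1) By (iv) and (v), $\log(1/\theta(a,b))$ lies between two absolute multiples of $m$ when $a\wedge b\ge28$. By (iii), it is at most $2\log(6m)$ when $a\wedge b=1$. We have not optimized the number $28$. We do not determine the order of $\theta(a,b)$ as $a\to\infty$ for fixed $1\le b\le27$.

(2) The examples also apply to real kernels of order $l$. Suppose that $r>l/2$ and $m=l-r\ge2$. Take real and imaginary parts of the families in (iv), and use real monomials in Lemma 2.1. This shows that an estimate $\|f\otimes_rf\|\le C\|f\tilde\otimes_rf\|^\theta$ for all real symmetric unit kernels forces $\theta\le(3/4)^{\lceil\lfloor m/2\rfloor/2\rceil}$.

The next statement gives the sharp replacement for the symmetrized form of (2.2) at $i=j=1$.

**Corollary 3.3.** *Let $p\wedge q\ge1$ and $p\vee q\ge3$. Every unit kernel satisfies*
$$\|f\tilde\otimes_{1,1}f\|\le C\|f\tilde\otimes_{p-1,q-1}h\|^{3/4},$$
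*and the exponent cannot be increased. In particular, (2.2) with all contractions symmetrized is false, even with an arbitrary constant on the right.*

### 3.2. Construction of the examples

In this subsection, $t\ge2$ is a power of two, $n=t^2$ and $r=(t-1)(t^2+1)$.

**Lemma 3.4.** *There are Hermitian $n\times n$ matrices $A_1,\dots,A_r$ with $\operatorname{tr}(A_kA_{k'})=n\delta_{kk'}$ and*
$$\sum_{k=1}^r(z^*A_kz)^2=(t-1)|z|^4,\qquad z\in\mathbb C^n.$$

For $t=2$, this is the identity behind the Hopf map $S^7\to S^4$. What matters for large $t$ is that only about $n^{3/2}$ of the $n^2$ available directions are used.

*Proof.* Let $\mathbb F$ be the field with $t$ elements, and let $\chi(c)=(-1)^{\operatorname{Tr}c}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Index a basis $(e_x)$ of $\mathbb C^n$ by $\mathbb F^2$. For $w=(u,v)\in\mathbb F^2\times\mathbb F^2$, the unitary map $e_x\mapsto\chi(v\cdot x)e_{x+u}$ has square $\pm I$. Multiply it by $1$ or $\mathrm i$ to obtain a Hermitian matrix $A_w$, with $A_0=I$. Then
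$$\operatorname{tr}(A_wA_{w'})=n\delta_{ww'},\qquad A_wA_{w'}A_w=\chi([w,w'])A_{w'},\qquad[w,w']=u\cdot v'+u'\cdot v.$$
Put $\pi(w)=(z^*A_wz)^2$. Inserting $zz^*=n^{-1}\sum_{w'}(z^*A_{w'}z)A_{w'}$ into $\pi(w)=z^*A_w(zz^*)A_wz$ gives
$$\pi(w)=\frac1n\sum_{w'}\chi([w,w'])\pi(w').\tag{3.3}$$
In particular, $\sum_w\pi(w)=n|z|^4$.

Choose $\alpha\in\mathbb F$ with $\operatorname{Tr}\alpha=1$, and let
$$Q(w)=u_1v_1+u_2^2+u_2v_2+\alpha v_2^2.$$
Then $Q(w+w')=Q(w)+Q(w')+[w,w']$. Since $\chi(u_2^2)=\chi(u_2)$, summing $\chi(Q(w))$ over $u_2$ forces $v_2=1$. Hence $\sum_w\chi(Q(w))=-t^2$. Every $\lambda\ne0$ is a square, so the same holds for $\lambda Q$. The shift $w\mapsto w+w'/\lambda$ now gives
$$\sum_w\chi(\lambda Q(w)+[w,w'])=-t^2\chi(Q(w')/\lambda).$$
Averaging the left side over all $\lambda\in\mathbb F$, including zero, we obtain
$$\sum_{Q(w)=0}\chi([w,w'])=t^3\mathbf 1_{\{w'=0\}}-t^2\mathbf 1_{\{Q(w')=0\}}+t.\tag{3.4}$$
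At $w'=0$, this says that $Q$ has $r$ nonzero zeros.

Let $\Pi=\sum_{Q(w)=0}\pi(w)$. By (3.3) and (3.4), $\Pi=t|z|^4-\Pi+t|z|^4$. Thus $\Pi=t|z|^4$, and removing the term $w=0$ finishes the proof. ∎

The real polynomials $\phi_k=n^{-1/2}z^*A_kz$ are orthonormal in $\mathcal P_{1,1}$, and $v=n^{-1/2}|z|^2$ has norm one. The lemma reads
$$\sum_{k=1}^r\phi_k^2=(t-1)v^2.\tag{3.5}$$
So one polynomial is the sum of squares of a family of trace $r\asymp t^3$, and also of a family of trace $t-1$. We will use this saving repeatedly, through the following identities.

**Lemma 3.5.** *For each $t$, there are identities of two types of the form*
$$|u|^2+R=\eta V^2.$$
*In both, $\|u\|=\|V\|=1$, $V\in\mathcal P_{2,2}$ is real, $0<\eta\le3/t$, and $R=S(\mathbf r)$ with $T(\mathbf r)\le Ct^3$.*

(A) *In the first type, $u$ and all members of $\mathbf r$ belong to $\mathcal P_{2,2}$.*

(B) *In the second type, $u\in\mathcal P_{4,0}$, and each member of $\mathbf r$ belongs to $\mathcal P_{3,1}$ or $\mathcal P_{2,2}$. In addition, $V^2=S(\mathbf v)$ for a family $\mathbf v$ in $\mathcal P_{4,0}$ with $T(\mathbf v)\le Ct^4$.*

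*Proof.* A hat denotes a copy in new variables. We use Lagrange's identity
$$\Big|\sum_k\alpha_k\beta_k\Big|^2+L(\alpha,\beta)=|\alpha|^2|\beta|^2,\qquad L(\alpha,\beta)=\sum_{k<k'}|\alpha_k\bar\beta_{k'}-\alpha_{k'}\bar\beta_k|^2.$$

For (A), take $u=r^{-1/2}\sum_k\phi_k\hat\phi_k$, $R=r^{-1}L(\phi,\hat\phi)$ and $V=v\hat v$. By (3.5), the identity holds with $\eta=(t-1)^2/r$. The family defining $R$ has trace $r-1$.

For (B), let $\xi,\zeta\in\mathbb C^n$, and put
$$e_k=n^{-1/2}\xi^{\mathsf T}A_k\zeta,\qquad E=\sum_k|e_k|^2,\qquad\rho=(2n)^{-1/2}(|\xi|^2+|\zeta|^2).$$
The $e_k$ are orthonormal in $\mathcal P_{2,0}$, and $\|\rho\|=1$. Substitute $z=\bar\xi+e^{\mathrm i\vartheta}\zeta$ in (3.5) and average over $\vartheta$. This gives
$$2E+\sum_k(\phi_k(\bar\xi)+\phi_k(\zeta))^2=2(t-1)\rho^2+\frac{2(t-1)}n|\xi^{\mathsf T}\zeta|^2.$$
Consequently $E+H=\frac32(t-1)\rho^2$, where
$$H=\frac12\sum_k(\phi_k(\bar\xi)+\phi_k(\zeta))^2+\frac{t-1}n\Big(L(\xi,\zeta)+\frac14(|\xi|^2-|\zeta|^2)^2\Big).$$
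This is the sum of squares of a family in $\mathcal P_{1,1}$ of trace at most $Ct^3$. Now take
$$u=r^{-1/2}\sum_ke_k\hat e_k,\qquad R=\frac{L(e,\hat e)+E\hat H+H\hat E+H\hat H}r,\qquad V=\rho\hat\rho,\qquad\eta=\frac{9(t-1)^2}{4r}.$$
Then $|u|^2+R=r^{-1}(E+H)(\hat E+\hat H)=\eta V^2$. Each term in the numerator of $R$ comes from a family of trace at most $Ct^6$ with the required bidegrees. Finally, expanding $V^2$ gives $(2n)^4$ squared moduli of holomorphic monomials, each with coefficient $(2n)^{-2}$. The corresponding trace is at most $Cn^2=Ct^4$. ∎

**Proposition 3.6.** *The upper bounds in Theorem 3.1(iv) and (v) hold.*

*Proof.* Suppose that, for arbitrarily large $\tau$, there are families in $\mathcal P_{a,b}$ with
$$T\le C,\qquad G\ge c\tau^{-x},\qquad\|S\|\le C\tau^{-y}.\tag{3.6}$$
Then $\theta(a,b)\le x/y$.

It is enough to construct families whose members have a common total degree and bidegrees at most $(a,b)$ in each coordinate, provided that the bound on $G$ comes from members of one bidegree. Indeed, multiply all members by the product of the same new variables, conjugating as many as are needed to reach bidegree $(a,b)$. This preserves $T$, $\|S\|$ and the bound on $G$.

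Take $J$ identities $|u_s|^2+R_s=\eta_sV_s^2$ from Lemma 3.5, in disjoint variables and with parameters $t_1,\dots,t_J$. Given $\mu_0>0$, put $\mu_s=\mu_0\eta_1\cdots\eta_s$. Telescoping gives
$$\mu_0\prod_{s=1}^J|u_s|^2+\sum_{s=1}^J\mu_{s-1}\Big(\prod_{s'<s}V_{s'}^2\Big)R_s\prod_{s'>s}|u_{s'}|^2=\mu_J\prod_{s=1}^JV_s^2.\tag{3.7}$$
The right side has norm at most $C\mu_J$. Below, $\tau$ runs over the powers of two.

*The bound in (iv).* We may assume that $a\wedge b\ge1$. Let $J=\lceil(a\wedge b)/2\rceil-1$, and use type (A) with
$$t_0=\tau^{3^J},\qquad\mu_0=(t_0^2+1)^{-1},\qquad t_s=\tau^{2\cdot4^{s-1}3^{J-s}}\quad(1\le s\le J).$$
Since $t_1^3=t_0^2$ and $t_{s+1}^3=t_s^4$, we have $\mu_{s-1}\le Ct_s^{-3}$ and $\mu_J\le C\tau^{-2\cdot4^J}$.

Take (3.5) in new variables with parameter $t_0$, and let $r_0$ be its number of terms. Multiply (3.7) by $v^2$. The first term becomes
$$\sum_{k=1}^{r_0}\big|r_0^{-1/2}\phi_ku_1\cdots u_J\big|^2.$$
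This family has trace one and $G=r_0^{-1/2}\ge t_0^{-3/2}$. The term indexed by $s$ comes from a family of trace at most $C\mu_{s-1}t_s^3\le C$. All members lie in $\mathcal P_{2J+1,2J+1}$, and $2J+1\le a\wedge b$. Thus (3.6) holds with $x=3^{J+1}/2$ and $y=4^{J+1}/2$.

*The bound in (v).* Assume that $a\ge b\ge28$. Let $J=\lfloor a/4\rfloor$, and use type (B) with
$$t_s=\tau^{5^{s-1}4^{J-s}},\qquad\mu_0=t_1^{-4}=\tau^{-4^J}.$$
Since $t_{s+1}^4=t_s^5$, we have $\mu_{s-1}\le Ct_s^{-4}$ and $\mu_J\le C\tau^{-5^J}$. The first term of (3.7) is a single square and gives $G\ge\mu_0$.

In the term indexed by $s$, regard $V_{s'}^2$ as a single square if $s-13\le s'<s$. If $s'\le s-14$, represent it instead by the holomorphic family of Lemma 3.5(B). Every resulting member has total degree $4J\le a$, and degree at most $2\cdot13+2=28$ in $\bar z$. The trace is at most
$$Ct_s^{-4}\,t_s^3\prod_{s'\le s-14}t_{s'}^4\le Ct_s^{-1+20(4/5)^{14}}\le C,$$
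because $20(4/5)^{14}<1$. Thus (3.6) holds with $x=4^J$ and $y=5^J$. ∎

### 3.3. Estimates for general families and proof of Theorem 3.1

We first show that (3.5) gives the worst possible exponent in bidegree $(1,1)$.

**Proposition 3.7.** *Every family in $\mathcal P_{1,1}$ satisfies $G\le CT^{1/4}\|S\|^{3/4}$.*

*Proof.* Passing to real and imaginary parts, assume that $g_k=z^*B_kz$ with $B_k$ Hermitian. On matrices with the Hilbert-Schmidt inner product, consider the self-adjoint operators
$$M(X)=\sum_k\operatorname{tr}(B_kX)B_k,\qquad\Phi(X)=\sum_kB_kXB_k,\qquad D=M+\Phi.$$
Write $\|\cdot\|_\kappa$ for Schatten norms. Then $M\ge0$, $\|M\|_1=T$ and $\|M\|_2=G$. The entries of $D$ are
$$\sum_k\big(B_k(s,t)B_k(t',s')+B_k(s,s')B_k(t',t)\big).$$
These are twice the entries of the symmetrized kernel of $S\in\mathcal P_{2,2}$. Hence $\|D\|_2=\|S\|$.

The trace of the cube of $\Phi$ is nonnegative:
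$$\operatorname{tr}\Phi^3=\sum_{k,k',k''}|\operatorname{tr}(B_kB_{k'}B_{k''})|^2\ge0.$$
So its negative and positive parts satisfy $\|\Phi_-\|_3\le\|\Phi_+\|_3$. Since $\Phi\le D$, the min-max principle gives $\|\Phi_+\|_3\le\|D_+\|_3$. Also $0\le M\le D_++\Phi_-$. Therefore
$$\|M\|_3\le2\|D_+\|_3\le2\|S\|.$$
Hölder's inequality $\|M\|_2\le\|M\|_1^{1/4}\|M\|_3^{3/4}$ completes the proof. ∎

For the other estimates, fix a family with $T(\mathbf g)=1$, and put
$$\sigma=\|S(\mathbf g)\|,\qquad[P]=\Big(\sum_k|\langle g_k,P\rangle|^2\Big)^{1/2}.$$
Then $0<\sigma\le C$, and $[\cdot]$ is a seminorm bounded by $\|\cdot\|$. Since $\|M_{\mathbf g}\|_{HS}^2\le\|M_{\mathbf g}\|_{op}\operatorname{tr}M_{\mathbf g}$,
$$G(\mathbf g)\le\sup_{\|P\|\le1}[P].\tag{3.8}$$

We bound $[P]$ by pairing $S(\mathbf g)$ with a test polynomial. For $B(x,x')$ homogeneous in each of two sets of variables, let
$$\|B\|_{op}=\sup_{\|e\|=\|e'\|=1}|\langle e(x)e'(x'),B\rangle|.$$
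Up to a constant, this is the operator norm of the coefficient matrix of $B$. The matrix of a product is a Kronecker product compressed by two symmetrizing projections. Hence $\|BB'\|_{op}\le C\|B\|_{op}\|B'\|_{op}$.

A check on monomials gives
$$\langle ee',W\rangle=\langle e(x)e'(x'),W(x+x')\rangle.\tag{3.9}$$
In particular, each part of $W(x+x')$ with given degrees or bidegrees in the two sets of variables has operator norm at most $C\|W\|$. Suppose that the part which has the same degrees (or bidegrees) as $g_k(x)\overline{g_k(x')}$ equals $P(x)\overline{P(x')}+B$. Summing (3.9) over the family yields
$$[P]^2\le\sigma\|W\|+\|B\|_{op}.\tag{3.10}$$

We also need the following greedy decomposition (compare [10]).

**Lemma 3.8.** *Let $\mathcal D$ be a bounded subset of an inner product space, let $\|u\|\le1$, and let $\delta>0$. Then $u=u^0+\sum_\alpha c_\alpha d_\alpha$, a finite sum, where $d_\alpha\in\mathcal D$, $\sum|c_\alpha|\le1/\delta$, $\|u^0\|\le1$, and $|\langle u^0,d\rangle|\le\delta$ for all $d\in\mathcal D$.*

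*Proof.* While the remainder $u'$ satisfies $|\langle u',d\rangle|>\delta$ for some $d\in\mathcal D$, subtract its projection $cd$ on $d$. The squared norm drops by $|c||\langle u',d\rangle|$. This is at least $\delta|c|$, which bounds the sum of the coefficients. It is also at least $\delta^2/\|d\|^2$, so the process stops. ∎

**Proposition 3.9.** *Every family in $\mathcal P_m$ with $T=1$ satisfies $G\le C\sigma^{3^{-m}}$.*

*Proof.* We may work with real polynomials throughout. For $1\le d\le m$, let $\nu_d$ be the supremum of $[u_1\cdots u_d]$ over homogeneous factors of norm at most one whose degrees are positive and add up to $m$. Call $u$ *$\delta$-regular* if $|\langle u,ee'\rangle|\le\delta$ for all homogeneous unit polynomials $e,e'$ of positive degree.

Suppose first that $u_1,\dots,u_d$ are $\delta$-regular. For $\lambda\in[0,1]^d$, let $U=\sum_s\lambda_su_s$, and let $E_k$ be the part of degree $k$ of the formal series $e^U$. Then $\|E_{2m}\|\le C$. Write
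$$e^{U(x+x')}=e^{U(x)}e^{U(x')}\exp\big(U(x+x')-U(x)-U(x')\big).$$
By regularity and (3.9), each bihomogeneous part of the last exponent has operator norm at most $C\delta$. So the part of $E_{2m}(x+x')$ of degrees $(m,m)$ is $E_m(x)E_m(x')+B$, with $\|B\|_{op}\le C\delta$. By (3.10), $[E_m]^2\le C(\sigma+\delta)$.

As a function of $\lambda$, $E_m$ is a polynomial of degree at most $m$. Its coefficient of $\lambda_1\cdots\lambda_d$ is $u_1\cdots u_d$. Interpolation on a fixed grid therefore gives
$$[u_1\cdots u_d]\le C(\sigma+\delta)^{1/2}.$$
Linear forms are $\delta$-regular for every $\delta$, so $\nu_m\le C\sigma^{1/2}$.

For general factors, apply Lemma 3.8 to each $u_s$, with $\mathcal D$ the set of products $ee'$ of degree $\deg u_s$. Replace the factors by their regular parts one at a time. Each replacement costs at most $\nu_{d+1}/\delta$ in the seminorm. Thus
$$\nu_d\le C\big(\sigma^{1/2}+\delta^{1/2}+\nu_{d+1}/\delta\big).$$
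Optimizing in $\delta$ gives $\nu_d\le C(\sigma^{1/2}+\nu_{d+1}^{1/3})$. Hence $\nu_1\le C\sigma^{3^{1-m}/2}\le C\sigma^{3^{-m}}$, and (3.8) applies. ∎

When only one conjugate variable is present, two splitting steps are enough.

**Proposition 3.10.** *Let $a\ge2$ and $m=a+1$. Every family in $\mathcal P_{a,1}$ with $T=1$ satisfies $G\le C\sigma^{1/(36m^2)}$.*

*Proof.* Consider two kinds of products, with all factors of norm at most one:
$$\bar ew\quad(e\in\mathcal P_{1,0},\ w\in\mathcal P_{a,0}),\qquad\phi w\quad(\phi\in\mathcal P_{1,1},\ w\in\mathcal P_{a-1,0}).$$
Let $\nu_1$ be the supremum of $[\cdot]$ over the unit ball of $\mathcal P_{a,1}$. Let $\nu_2$ be its supremum over products of both kinds, and $\nu_3$ its supremum over products of the first kind. In (3.10), only the terms of $W(z+z')$ that have degree one in $\bar z$ and degree one in $z'$ contribute.

*Step 1: reduction to products.* Suppose that $\|P\|\le1$ and that the inner product of $P$ with every such product has modulus at most $\delta$. Take $W=|P|^2$. Let $P^{\alpha,\beta}$ be the part of $P(z+z')$ of bidegree $(\alpha,\beta)$ in $z'$. The contributing terms are
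$$P(z)\overline{P(z')}+P^{0,1}\,\overline{P^{a-1,1}}+P^{1,0}\,\overline{P^{a,0}}+P^{1,1}\,\overline{P^{a-1,0}}.$$
By (3.9), the operator norms of $P^{0,1}$, $P^{a,0}$ and $P^{1,1}$ are at most $\delta$. So $[P]^2\le C(\sigma+\delta)$. Applying Lemma 3.8 and optimizing in $\delta$, we get
$$\nu_1\le C(\sigma^{1/2}+\nu_2^{1/3}).\tag{3.11}$$

*Step 2: reduction to the first kind.* To bound $[\phi w]$, we may assume that $\phi$ is real. After a unitary change of coordinates, $\phi=\sum_s\lambda_s|z_s|^2$ with $\sum\lambda_s^2\le1$. The terms with $|\lambda_s|>\delta$ have $\sum|\lambda_s|\le1/\delta$, and contribute at most $C\nu_3/\delta$.

Let $\phi^0$ be the sum of the other terms, and take $W=\frac12|\phi^0w|^2$. The mixed parts of $\phi^0(z+z')$ have operator norm at most $\delta$. Terms containing $\phi^0(z)^2$ or $\phi^0(z')^2$ do not contribute. The only contributing term without a mixed part is therefore $\phi^0(z)w(z)\overline{\phi^0(z')w(z')}$. Hence $[\phi^0w]^2\le C(\sigma+\delta)$, and
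$$\nu_2\le C(\sigma^{1/2}+\nu_3^{1/3}).\tag{3.12}$$

*Step 3: a gap between the coordinates.* Consider $\bar ew$ with unit factors. Choose unitary coordinates so that $e=z_1$ and the matrix $(\langle\partial_sw,\partial_{s'}w\rangle)_{s,s'\ge2}$ is diagonal with nonincreasing entries. Its trace is at most $a$. Thus $\|\partial_vw\|^2\le a/k$ for every unit direction $v$ supported on the coordinates beyond $k$.

Fix an integer $K\ge2$, adding unused variables if necessary. Divide the coordinates into $\{1\}$, the intervals $(K^{s-1},K^s]$ for $1\le s\le a+1$, and the rest. Then $w$ is an orthogonal sum of at most $C$ components which are homogeneous in each group.

Fix one component. It has degree $a$, so it omits one of the $a+1$ intervals, say $(n,Kn]$, where $n\le K^a$. Write it as $z_1^du(\xi,y)$, where $\xi=(z_1,\dots,z_n)$, $y=(z_s)_{s>Kn}$, and $u$ does not involve $z_1$. Then
$$\|u\|\le1,\qquad\|\partial_vu\|^2\le\frac C{Kn}\quad\text{for unit directions }v\text{ in the variables }y.\tag{3.13}$$
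Indeed, if $v$ lies in one group, then $z_1^d\partial_vu$ is an orthogonal component of $\partial_vw$. The general case follows by the triangle inequality.

Set the omitted variables to zero in every $g_k$. This does not change $[\bar z_1z_1^du]$, and does not increase $T$ or $\|S\|$.

*Step 4: averaging over $\xi$.* Write a member of the family as $g=\sum_s\bar z_s\psi_s$, with $\psi_s$ holomorphic and $\sum\|\psi_s\|^2=\|g\|^2$. Put
$$g^\circ=\sum_{s\le n}\bar z_s\psi_s,\qquad\beta=\sum_{s>Kn}\psi_s(\xi,y)\,(\partial_su)(\xi,y').$$
A subscript $y$ denotes the inner product in all variables other than $\xi$, with $\xi$ frozen. For holomorphic polynomials, $\langle A\bar B,A'\bar B'\rangle=\langle A,A'\rangle\langle B',B\rangle$. Using also that multiplication and differentiation are adjoint, we find, with $s,s'>Kn$,
$$\begin{aligned}\langle|g|^2,|u|^2\rangle_y&=|\langle g^\circ,u\rangle_y|^2+2\operatorname{Re}\sum_s\langle\psi_s,u\rangle_y\langle\partial_su,g^\circ\rangle_y+\sum_{s,s'}\langle\psi_s,\partial_{s'}u\rangle_y\langle\partial_su,\psi_{s'}\rangle_y\\&\ge|\langle g^\circ,u\rangle_y|^2-2\|\beta\|_y\|u\|_y\|g^\circ\|_y-\|\beta\|_y^2.\end{aligned}\tag{3.14}$$

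Now let $\xi$ be a standard complex Gaussian vector. For holomorphic $A$, we have $\mathbb E\|A\|_y^2=\|A\|^2$. Replace $\xi$ by new variables $\xi'$ in the factors $\partial_su$ of $\beta$. By (3.13), the resulting polynomial has squared norm
$$\sum_{s,s'}\langle\psi_s,\psi_{s'}\rangle\langle\partial_su,\partial_{s'}u\rangle\le\frac{C\|g\|^2}{Kn}.$$
Setting $\xi'=\xi$ increases the norm by at most a constant factor. So $\mathbb E\|\beta\|_y^2\le C\|g\|^2/(Kn)$.

Next, $\|g^\circ\|_y^2\le|\xi|^2\sum_s\|\psi_s\|_y^2$. Any two finite $L^\kappa$ norms are comparable on Gaussian polynomials of bounded degree [13, Chapter 5]. Hölder's inequality therefore gives $\mathbb E[\|u\|_y^2\|g^\circ\|_y^2]\le Cn\|g\|^2$. The two subtracted terms in (3.14) thus have expectation at most $CK^{-1/2}\|g\|^2$.

For the main term, note that the Wick polynomial of $\bar z_1z_1^du$ in $\xi$ is $H(\xi_1)u$, where $H(\xi_1)=\bar\xi_1\xi_1^d-d\xi_1^{d-1}$. Since $u$ is homogeneous in $y$, orthogonality of the chaoses gives
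$$\langle g,\bar z_1z_1^du\rangle=\mathbb E\big[\overline{H(\xi_1)}\,\langle g^\circ,u\rangle_y\big].$$
Hence $|\langle g,\bar z_1z_1^du\rangle|^2\le C\,\mathbb E|\langle g^\circ,u\rangle_y|^2$.

Finally, the Cauchy-Schwarz inequality gives $\|S(\mathbf g)\|_y\le C(1+|\xi|)^{2m}\sigma$. Therefore $|\mathbb E\langle S(\mathbf g),|u|^2\rangle_y|\le Cn^m\sigma$. Taking expectations in (3.14), and summing over the family and over the components of $w$, we obtain
$$\nu_3^2\le C(K^{am}\sigma+K^{-1/2}).$$
The choice $K=\lceil\sigma^{-1/m^2}\rceil+1$ gives $\nu_3\le C\sigma^{1/(4m^2)}$. The result follows from (3.12), (3.11) and (3.8). ∎

*Proof of Theorem 3.1.* By (2.5) and the density of finitely supported kernels, (3.2) implies (3.1). If $2i>p$ or $2j>q$, then $i>a$ or $j>b$, and Lemma 2.1(ii) gives the converse.

For a holomorphic family, $\|S\|=G$, which proves (i). The upper bounds in (ii)–(v) are contained in Proposition 3.6. The lower bounds in (ii), (iii) and (iv) follow from Propositions 3.7, 3.10 and 3.9. ∎

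*Proof of Corollary 3.3.* The inequality follows from (2.2) and Theorem 3.1(ii).

For sharpness, apply Lemma 2.1 with $(i,j)=(p-1,q-1)$ to the family $(r^{-1/2}\phi_k)$. Let $f$ be the kernel of $P=P_N$, so that $\|f\|\asymp1$. By (3.5), $\|f\tilde\otimes_{p-1,q-1}h\|\le Ct^{-2}$ once $N$ is large.

Up to a constant factor, $f\tilde\otimes_{1,1}f$ is the kernel of
$$\sum_{s,s'}(\partial_s\bar\partial_{s'}P)(\bar\partial_s\partial_{s'}P)=\frac1r\sum_{k=1}^r\omega_k^2.$$
Here only the variables of the $\phi_k$ contribute, because no new variable occurs both with and without conjugation. The $\omega_k^2$ are orthogonal and have norm at least one. Hence $\|f\tilde\otimes_{1,1}f\|\ge cr^{-1/2}\ge ct^{-3/2}$. Letting $t\to\infty$ completes the proof. ∎

## 4. Application

Call $\mathcal J\subset\mathcal I$ *complete* if it contains $(i,j)$ or $(p-i,q-j)$ for every $(i,j)\in\mathcal I$. Call it *increasing* if, together with $(i,j)$, it contains every $(i',j')\in\mathcal I$ with $i'\ge i$ and $j'\ge j$.

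**Theorem 4.1.** *Let $p+q\ge2$ and $\mathcal J\subset\mathcal I$.*

(i) *Suppose that $\mathcal J$ is complete and that the covariance matrices of $F_n=I_{p,q}(f_n)$ converge. Then $F_n$ converges in law to the corresponding Gaussian if and only if $\|f_n\tilde\otimes_{i,j}h_n\|\to0$ for all $(i,j)\in\mathcal J$.*

(ii) *Suppose that $\mathcal J$ is not complete. Then there is a sequence $F_n=I_{p,q}(f_n)$ with a non-Gaussian limit such that $\mathbb E|F_n|^2=1$, $\mathbb EF_n^2=0$, and $\|f_n\otimes_{i,j}h_n\|\to0$ for all $(i,j)\in\mathcal J$.*

(iii) *Suppose that $\mathcal J$ is complete and increasing. Then every $F=I_{p,q}(f)$ satisfies*
$$\Delta(F)\asymp\sum_{(i,j)\in\mathcal J}\|f\tilde\otimes_{i,j}h\|^2.\tag{4.1}$$
*In particular, if $\Sigma$ is nonsingular, then*
$$d_W(F,\mathcal N)\le C_\Sigma\Big(\sum_{(i,j)\in\mathcal J}\|f\tilde\otimes_{i,j}h\|^2\Big)^{1/2}.$$

**Remark 4.2.** (1) The case $\mathcal J=\mathcal I$ answers the question of [3, 4]. The set
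$$\{(i,j)\in\mathcal I:\ 2i>p,\ \text{or}\ 2i=p\text{ and }2j\ge q\}$$
is complete and increasing. It has $\lceil(p+1)(q+1)/2\rceil-1$ elements, and no complete set is smaller.

(2) Let $p\ne q$, $\mathbb E|F_n|^2=1$, and suppose that $F_n$ converges in law to $\mathcal N\sim\mathcal{CN}(0,1)$. The third moments then vanish, and [5, Theorem 1.1] states that $d_W(F_n,\mathcal N)\asymp\Delta(F_n)$ for large $n$. So the right side of (4.1) is the exact rate in this case.

(3) We do not know whether (4.1) holds for complete sets that are not increasing.

Part (iii) is compatible with Theorem 3.1 because symmetrization can cause much cancellation only when a contraction with larger indices is large. To make this precise, let $\partial^s\mathbf g$ be the family of all partial derivatives of order $s$ of the members of $\mathbf g$, indexed by ordered $s$-tuples.

**Lemma 4.3.** *Every family in $\mathcal P_m$ satisfies*
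$$G(\mathbf g)^2\le\|S(\mathbf g)\|^2+C\sum_{s=1}^{m-1}G(\partial^s\mathbf g)^2.$$

*Proof.* Let $\gamma_k$ be the symmetric coefficient tensor of $g_k$ in the real variables. Sort the permutations of $2m$ indices by the number $s$ of indices that leave the first half. This gives
$$\|S(\mathbf g)\|^2=m!^2\sum_{s=0}^m\binom ms^2\sum_{k,k'}\ \sum_{\beta,\beta'\in\mathbb N^s}Y_{kk'}(\beta,\beta')\,\overline{Y_{kk'}(\beta',\beta)},$$
where $Y_{kk'}(\beta,\beta')=\langle\gamma_k(\cdot,\beta),\gamma_{k'}(\cdot,\beta')\rangle$.

The term $s=0$ equals $G(\mathbf g)^2$. For $s=m$, the inner sum is $|\langle\gamma_k,\overline{\gamma_{k'}}\rangle|^2\ge0$. By the Cauchy-Schwarz inequality, each other term has modulus at most
$$C\sum_{k,k',\beta,\beta'}|Y_{kk'}(\beta,\beta')|^2\le CG(\partial^s\mathbf g)^2.\qquad∎$$

*Proof of Theorem 4.1.* (i) Necessity follows from [4, Corollary 3.5] and (2.1). Conversely, $\|f_n\|$ is bounded, and $\theta_{p,q}(i,j)>0$ by Theorem 3.1. Hence $\|f_n\otimes_{i,j}h_n\|\to0$ on $\mathcal J$. By (2.1) and completeness, this holds on all of $\mathcal I$, and [4, Corollary 3.5] applies.

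(ii) Choose $(i_0,j_0)\in\mathcal I$ such that neither it nor $(p-i_0,q-j_0)$ lies in $\mathcal J$. Let $f_n$ be the kernel of $\omega\omega'$, where $\omega$ and $\omega'$ are spread polynomials of length $n$ with these two bidegrees, in disjoint variables.

No variable is repeated, so $F_n$ is $\omega\omega'$ evaluated at independent standard complex Gaussian variables. Thus $\mathbb E|F_n|^2=1$ and $\mathbb EF_n^2=0$. By the classical central limit theorem, $F_n$ converges in law to a product of two independent $\mathcal{CN}(0,1)$ variables. This limit has fourth absolute moment $4$ and is not Gaussian.

For $(i,j)\in\mathcal J$, every nonzero member of $\mathbf d_{i,j}(\omega\omega')$ involves a proper derivative of $\omega$ or of $\omega'$. Lemma 2.1(i) and (2.5) give $\|f_n\otimes_{i,j}h_n\|\le Cn^{-1/2}$.

(iii) By density, we may assume that $f$ is finitely supported. Apply Lemma 4.3 to $\mathbf g=\mathbf d_{i,j}P_f$. The operator $M_{\partial^s\mathbf g}$ is unchanged by the unitary passage from real to Wirtinger derivatives. After this passage, $\partial^s\mathbf g$ consists of boundedly many copies of the families $\mathbf d_{i',j'}P_f$ with $i'\ge i$, $j'\ge j$ and $i'+j'=i+j+s$. By (2.5),
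$$\|f\otimes_{i,j}h\|^2\le C\|f\tilde\otimes_{i,j}h\|^2+C\sum_{\substack{(i',j')\in\mathcal I\setminus\{(i,j)\}\\i'\ge i,\ j'\ge j}}\|f\otimes_{i',j'}h\|^2.$$
Since $\mathcal J$ is increasing, downward induction on $i+j$ gives
$$\sum_{\mathcal J}\|f\otimes_{i,j}h\|^2\le C\sum_{\mathcal J}\|f\tilde\otimes_{i,j}h\|^2.$$
By completeness and (2.1), the left side is at least half of the corresponding sum over $\mathcal I$. Now (2.1) and (2.3) give (4.1), and (2.4) gives the Wasserstein bound. ∎
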